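# QuickStop Revisited: A Direct Verification Approach for Quickest Misinformation Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem behind the QuickStop algorithm of Wei, Kang, Wang and Ying. The theorem says that when only misinformation incurs a propagation cost, the optimal detector compares the posterior probability with time-independent thresholds. Our proof consists of one telescoping sum and the linearity of a policy's cost in the prior. It needs no reduction to a fully observable problem, no martingale theorem and no optimal stopping theory. It also shows that the Bellman equation has a unique nonnegative solution, and it identifies the condition under which the thresholds are positive for all costs.

## 1 Introduction

Each retweet of a false story adds to the harm it does. Each retweet also tells the platform a little more about whether the story is false, so a detector must decide when it has seen enough. Wei, Kang, Wang and Ying [1] model this trade-off as a sequential test between two Markov chains, in which waiting is costly only if the story is false. Their main result [1, Theorem 2] says that it is optimal to stop when the posterior probability of misinformation leaves an interval. The interval depends on the latest observation but not on time.

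The proof in [1] collects the propagation cost at the stopping time. This creates a product of the time and the posterior, which is handled by adding time to the state and then removing it with a martingale argument. We charge each cost when it is incurred, and rely on two observations.

- **One telescoping sum:** The three entries of the minimum in the Bellman equation correspond to the three available actions. Summing the equation along a policy compares any nonnegative solution with the cost of that policy. The remainder is at most a constant times the last term of the cost series, so it tends to zero whenever the cost is finite.
- **Linearity in the prior:** Declaring at once is optimal exactly when no policy is cheaper. This is a family of affine inequalities in the prior, so it holds on a closed interval.

The paper makes two contributions.

- **A simpler proof:** The telescoping sum gives, in one step, the lower bound for all policies, an optimal stopping time, an optimal declaration and the uniqueness of the Bellman solution. The whole argument is in Appendix A and invokes no result from the literature.
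- **A complete statement:** We prove optimality for arbitrary transition matrices on any finite alphabet. The theorem in [1] also asserts that the thresholds are positive. We prove this whenever every transition possible under misinformation is possible under news, as in the data of [1]. For every other pair of matrices, we show that positivity fails when the propagation cost is small.

Both observations have classical roots. Section 4 compares our proof with the existing ones, and Section 5 credits the ideas we use.

## 2 Model and Problem Statement

We use the model of [1]. The observations $Z_1,Z_2,\dots$ are edge types in a finite set $\mathcal Z$, which is $\{0,1,2,3\}$ in [1]. There are two hypotheses.

- $H_0$ (news): $\{Z_k\}$ is a Markov chain with transition probabilities $\alpha_0(y|z)$.
- $H_1$ (misinformation): $\{Z_k\}$ is a Markov chain with transition probabilities $\alpha_1(y|z)$.

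The prior probability of $H_1$ is $\pi$. The first observation is independent of the hypothesis, so it suffices to solve the problem given $Z_1=z$, for each $z$. We write $P_i,E_i$ for the chain started at $z$ under $H_i$, and $\Pr,E$ for the joint law of the hypothesis and the chain.

Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$ and $\Pi_k=\Pr(H_1\mid\mathcal F_k)$, so that $\Pi_1=\pi$. Put
$$m(y|\pi,z)=\pi\alpha_1(y|z)+(1-\pi)\alpha_0(y|z).$$
Given $\mathcal F_k$, the next observation is $y$ with probability $m(y|\Pi_k,Z_k)$, and Bayes' rule gives
$$\Pi_{k+1}=\frac{\Pi_k\,\alpha_1(Z_{k+1}|Z_k)}{m(Z_{k+1}|\Pi_k,Z_k)}.\tag{1}$$
For any family $f=(f^{(z)})_{z\in\mathcal Z}$ of real functions on $[0,1]$, we therefore have
$$E\big[f^{(Z_{k+1})}(\Pi_{k+1})\mid\mathcal F_k\big]=(Qf)^{(Z_k)}(\Pi_k),\tag{2}$$
where
$$(Qf)^{(z)}(\pi)=\sum_{y:\,m(y|\pi,z)>0}m(y|\pi,z)\,f^{(y)}\!\left(\frac{\pi\alpha_1(y|z)}{m(y|\pi,z)}\right).$$
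These are finite sums, so no regularity of $f$ is needed.

A *policy* $\tau=(T,\delta_T)$ consists of a stopping time $T\ge1$ and a declaration $\delta_T\in\{0,1\}$ determined by $Z_1,\dots,Z_T$. Both are functions of the observations, so a fixed policy can be evaluated under every prior. We allow $T=\infty$, in which case nothing is declared, and we set $0\cdot\infty=0$. Given positive constants $c_{\mathrm I},c_{\mathrm{II}},c$, the problem is to minimize the error cost plus the propagation cost,
$$c_{\mathrm I}\Pr(\delta_T=1,H_0)+c_{\mathrm{II}}\Pr(\delta_T=0,H_1)+E[cT\,\mathbb I_{H_1}].\tag{3}$$

## 3 Direct Verification Approach for Quickest Misinformation Detection

### Risk of a Policy

Every policy pays $c\pi$ in expectation for the first observation. Subtracting this from (3) leaves the *risk*
$$R_\tau^{(z)}(\pi)=(1-\pi)\,c_{\mathrm I}P_0(\delta_T=1)+\pi\big(c_{\mathrm{II}}P_1(\delta_T=0)+cE_1[T-1]\big).\tag{4}$$
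If $E_1[T]<\infty$, this is an affine function of $\pi$.

### The Bellman Equation

Let $g(\pi)=\min\{c_{\mathrm{II}}\pi,\,c_{\mathrm I}(1-\pi)\}$. The Bellman equation of [1], with $g$ written out, is
$$s^{(z)}(\pi)=\min\Big\{c_{\mathrm{II}}\pi,\;\;c_{\mathrm I}(1-\pi),\;\;c\pi+(Qs)^{(z)}(\pi)\Big\}.\tag{5}$$
The *greedy policy* of a solution $s$ stops at the first $k$ with $s^{(Z_k)}(\Pi_k)=g(\Pi_k)$. It declares news if this value is $c_{\mathrm{II}}\Pi_k$, and misinformation if it is $c_{\mathrm I}(1-\Pi_k)$. A tie may be broken either way.

**Theorem 1.** *Equation (5) has exactly one nonnegative solution. This solution satisfies*
$$s^{(z)}(\pi)=\min_\tau R^{(z)}_\tau(\pi)\qquad\text{for all }\pi\in[0,1],\ z\in\mathcal Z,\tag{6}$$
*and its greedy policy attains the minimum.* □

The proof is in Appendix A.1. Nonnegativity is needed to single out the solution. For example, if all entries of $\alpha_1$ are positive, then changing every $s^{(z)}(0)$ to $-1$ gives a second solution.

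### The Threshold Policy

We can now state the main theorem of [1]. Let $\bar\pi=c_{\mathrm I}/(c_{\mathrm I}+c_{\mathrm{II}})$.

**Theorem 2.** *Let $s$ be the nonnegative solution of (5), and define*
$$\pi_l^{(z)}=\sup\{\pi\in[0,\bar\pi]:s^{(z)}(\pi)=c_{\mathrm{II}}\pi\},\qquad
\pi_u^{(z)}=\inf\{\pi\in[\bar\pi,1]:s^{(z)}(\pi)=c_{\mathrm I}(1-\pi)\}.$$

*(i) For every prior, the cost (3) is minimized by stopping at*
$$T^*=\inf\Big\{k\ge1:\Pi_k\notin\big(\pi_l^{(Z_k)},\pi_u^{(Z_k)}\big)\Big\},$$
*declaring news if $\Pi_{T^*}\le\pi_l^{(Z_{T^*})}$, and declaring misinformation if $\Pi_{T^*}\ge\pi_u^{(Z_{T^*})}$.*

*(ii) Suppose that $\alpha_0(y|z)>0$ whenever $\alpha_1(y|z)>0$, and choose $K>1$ with $\alpha_1\le K\alpha_0$ entrywise. Then all thresholds are positive:*
$$\pi_u^{(z)}\ge\pi_l^{(z)}\ge\bar\pi K^{-\lceil c_{\mathrm{II}}/c\rceil}.$$
*If instead $\alpha_1(y|z)>0=\alpha_0(y|z)$ for some $y,z$, then $\pi_l^{(z)}=0$ for every $c<c_{\mathrm{II}}\alpha_1(y|z)$.*

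*(iii) If $\varepsilon=\min_z\pi_l^{(z)}$ is positive, then $E[T^*]\le1+c_{\mathrm{II}}/(c\varepsilon)$.* □

The proof is in Appendix A.2. The Weibo matrices in [1, Tables 1 and 2] have only positive entries, so they satisfy the condition in (ii). Whenever the thresholds are positive, (iii) shows that $T^*$ is almost surely finite. It is then also optimal in the formulation that admits only finite stopping times.

For general matrices, $T^*$ can be infinite. Take $\mathcal Z=\{0,1,2,3\}$, $\alpha_1(y|z)=1/4$, $\alpha_0(0|z)=1$ and $c<3c_{\mathrm{II}}/4$. All lower thresholds are zero by (ii). Under $H_0$, a posterior that starts in $(0,\bar\pi)$ decreases and stays positive, so the policy never stops.

## 4 Comparison with Existing Proofs

We know of three other routes to the optimal policy.

- **The original proof.** Wei et al. first reduce (3) to minimizing $E[g(\Pi_T)+cT\Pi_T]$. They then define a value function for each starting time and invoke the dynamic programming principle. Finally, they show that $\{\Pi_k\}$ is a martingale and use this at a stopping time to relate the different starting times. We need none of these steps. Their written proof also leaves out the interval shape of the stopping sets, the attainment of the infimum, the uniqueness of $s$ and the positivity of the thresholds.

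- **General stopping theory.** One can optimize the declaration, rewrite the propagation cost as a running cost $c\Pi_k$, and quote infinite-horizon results [2, 3] for the Bellman equation and an optimal policy. Concavity then gives the intervals. This leaves the main work to the quoted theorems. Since $c\Pi_k$ is not bounded away from zero, uniqueness and termination still need their own arguments. In our proof, the two displays (7) and (8) replace the quoted theorems and also give uniqueness.

- **Truncation.** For $\pi>0$, dividing (3) by $c\pi$ gives the expected sample size under one distribution plus weighted error probabilities. Novikov [4] solves such problems for general processes. He optimizes the declaration (his Theorem 3), solves every finite-horizon problem (Lemma 2 and Theorem 4), identifies the limit with the infinite-horizon value (Lemmas 4–6 and Theorem 5), and then obtains the optimal rules (Theorem 6). The Markov and threshold structure must be derived afterwards. We solve no finite-horizon problem and do not treat the declaration separately. Iteration serves only to produce some solution of (5), because our argument applies to every nonnegative solution.

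## 5 Related Work

The model, the Bellman equation and the threshold theorem are due to Wei et al. [1]. Oren-Loberman, Azar and Huleihel [5] use the same asymmetric cost for partially observed traces on a graph. Toma and Huleihel [6] consider more than two types of information.

Verifying a Bellman solution by summing along a policy is a standard technique of dynamic programming [2, 3]. The closest argument to ours in sequential testing is Novikov's. His inequality (63) in [4] is the counterpart of our (7), and his Remark 8 bounds a remainder by the cost of a fixed declaration, as we do in (8). The idea of deriving convex stopping sets from linearity in the prior goes back to Wald and Wolfowitz [7] and to Arrow, Blackwell and Girshick [8]. We claim neither technique as new. Our contribution is the short proof obtained by applying them directly to (3), together with the treatment of positivity.

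Tests that minimize the expected sample size under a single distribution were studied by Lorden [9] for independent observations and by Fauß and Zoubir [10] for Markov observations. The latter obtain state-dependent thresholds and a unique nonnegative Bellman solution. They assume continuously distributed likelihood ratios, so their theorem as stated does not cover a finite alphabet.

## 6 Conclusions

We proved the QuickStop threshold theorem from Bayes' rule, a telescoping sum and linearity in the prior. The asymmetric cost needs no special machinery. Waiting and declaring news are both charged only under $H_1$, so the cost of waiting controls the remainder of the sum. The asymmetry matters for the lower thresholds, which are positive for all costs exactly when no single transition can prove that a story is false.

## A Appendices

### A.1 Proof of Theorem 1

The right-hand side of (5) is monotone in $s$, so its iterates from $s=0$ increase and stay below $g$. Since $Q$ is a finite sum, their pointwise limit is a nonnegative solution.

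Now let $s$ be any nonnegative solution, and fix $\pi$, $z$ and a policy $\tau$. Set $S_k=s^{(Z_k)}(\Pi_k)\,\mathbb I_{\{T\ge k\}}$, and define the charge $C_k$ at step $k$ by the middle column below. Then $R_\tau^{(z)}(\pi)=\sum_{k\ge1}E[C_k]$. The four events belong to $\mathcal F_k$, so the last column follows from (2) and the definition of $\Pi_k$.

| Event | $C_k$ | $E[C_k+S_{k+1}\mid\mathcal F_k]$ |
|---|---|---|
| $T=k,\ \delta_T=0$ | $c_{\mathrm{II}}\mathbb I_{H_1}$ | $c_{\mathrm{II}}\Pi_k$ |
| $T=k,\ \delta_T=1$ | $c_{\mathrm I}\mathbb I_{H_0}$ | $c_{\mathrm I}(1-\Pi_k)$ |
| $T>k$ | $c\,\mathbb I_{H_1}$ | $c\Pi_k+(Qs)^{(Z_k)}(\Pi_k)$ |
| $T<k$ | $0$ | $0$ |

By (5), the last column is at least $S_k$, with equality for the greedy policy. Taking expectations and summing over $k\le n$ gives
$$s^{(z)}(\pi)\le\sum_{k=1}^nE[C_k]+E[S_{n+1}],\tag{7}$$
again with equality for the greedy policy. Since $0\le S_{n+1}\le c_{\mathrm{II}}\Pi_{n+1}\mathbb I_{\{T>n\}}$, the remainder satisfies
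$$0\le E[S_{n+1}]\le c_{\mathrm{II}}\Pr(H_1,\,T>n)\le\frac{c_{\mathrm{II}}}{c}\,E[C_n].\tag{8}$$

If $\tau$ has finite risk, then $E[C_n]\to0$, so (7) and (8) give $s^{(z)}(\pi)\le R_\tau^{(z)}(\pi)$. This inequality is trivial if the risk is infinite. For the greedy policy, equality in (7) and $E[S_{n+1}]\ge0$ give $R^{(z)}_\tau(\pi)\le s^{(z)}(\pi)$. Hence (6) holds and the greedy policy attains the minimum. The right-hand side of (6) does not involve $s$, so the nonnegative solution is unique. ∎

### A.2 Proof of Theorem 2

**(i)** Policies with $E_1[T]=\infty$ can be dropped from (6). Their risk is infinite for $\pi>0$, and for $\pi=0$ declaring news at once costs nothing. Since $s^{(z)}(\pi)\le c_{\mathrm{II}}\pi$ always holds, it follows that
$$\{\pi:s^{(z)}(\pi)=c_{\mathrm{II}}\pi\}=\bigcap_{\tau:\,E_1[T]<\infty}\{\pi:c_{\mathrm{II}}\pi\le R_\tau^{(z)}(\pi)\}.$$
By (4), each inequality on the right is affine in $\pi$, so this set is a closed interval. Because $0\le s^{(z)}\le g$, it contains $0$ and lies in $[0,\bar\pi]$. It is therefore $[0,\pi_l^{(z)}]$.

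The same argument, with $c_{\mathrm I}(1-\pi)$ in place of $c_{\mathrm{II}}\pi$, gives
$$\{\pi:s^{(z)}(\pi)=c_{\mathrm I}(1-\pi)\}=[\pi_u^{(z)},1].$$
So the policy in (i) is the greedy policy, which is optimal by Theorem 1.

**(ii)** Let $M=\lceil c_{\mathrm{II}}/c\rceil$ and take the prior $\pi=\bar\pi K^{-M}$. The denominator in (1) is at least $\alpha_1(Z_{k+1}|Z_k)/K$, so $\Pi_{k+1}\le K\Pi_k$. Thus $\Pi_k<\bar\pi$ for $k\le M$, and the greedy policy does not declare misinformation in the first $M$ steps. Under $H_1$ it therefore either declares news or continues at least $M$ times. In both cases it pays at least $c_{\mathrm{II}}$. Hence $s^{(z)}(\pi)\ge c_{\mathrm{II}}\pi$, so equality holds and $\pi_l^{(z)}\ge\pi$.

If instead $\alpha_1(y|z)>0=\alpha_0(y|z)$, consider the policy that stops at $T=2$ and declares misinformation exactly when $Z_2=y$. Its risk is $\pi\big(c+c_{\mathrm{II}}-c_{\mathrm{II}}\alpha_1(y|z)\big)$. When $c<c_{\mathrm{II}}\alpha_1(y|z)$, this is less than $c_{\mathrm{II}}\pi$ for every $\pi>0$, so $\pi_l^{(z)}=0$.

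**(iii)** On $\{T^*>k\}$ we have $\Pi_k>\varepsilon$. With $C_k$ denoting the charges of the greedy policy,
$$c\varepsilon\,E[T^*-1]\le\sum_{k\ge1}E\big[c\,\Pi_k\,\mathbb I_{\{T^*>k\}}\big]\le\sum_{k\ge1}E[C_k]=s^{(z)}(\pi)\le c_{\mathrm{II}}.\qquad∎$$
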